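\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title[Poissonian control: a short proof of barrier optimality]{On Poissonian control of a L\'evy process with convex running cost: a short proof of barrier optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Noba and Yamazaki: if a L\'evy process can be pushed upward, at a proportional cost, only at independent Poisson times, then a periodic barrier strategy minimizes the expected discounted cost. As in their work, the running cost is convex, grows at most polynomially and satisfies a slope condition at infinity. The proof integrates one pathwise inequality, and needs no stochastic calculus, verification lemma or regularity of the value function. Of the L\'evy process we require only a finite moment of the order of growth of the running cost.

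\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05
\end{abstract}

\maketitle

\section{Introduction}\label{sec_intro}

In many control problems the state moves in continuous time, while the controller can act only now and then. A tractable model for this restriction lets the opportunities arrive according to an independent Poisson process. It goes back to Wang \cite{Wang} and Dupuis and Wang \cite{DW}, who treated Brownian models.

The problem considered here is to add a nondecreasing process $R^\pi$, which moves only at the Poisson times, to a L\'evy process $X$ so as to minimize
\[
v_\pi(x)=\E_x\Big[\int_0^\infty e^{-qt}f(X_t+R^\pi_t)\,\diff t\Big]+C\,r_\pi(x),
\qquad
r_\pi(x)=\E_x\Big[\int_0^\infty e^{-qt}\,\diff R^\pi_t\Big].
\]
Here $q>0$, $C\in\R$, and $f$ is convex and of polynomial growth, with $f'_+(-\infty)<-Cq<f'_+(\infty)$. Throughout, $f'_+$ and $f'_-$ are its right and left derivatives. The periodic barrier strategy at $b$ raises the state to $b$ at each opportunity that finds it lower. Write $U^b$ for the resulting state, $v_b$ and $r_b$ for the two quantities above, and
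\[
\rho_\pm(b)=\E_b\Big[\int_0^\infty e^{-qt}f'_\pm(U^b_t)\,\diff t\Big].
\]

P\'erez, Yamazaki and Bensoussan \cite{PYB} solved the problem for spectrally negative $X$ by means of scale functions. Noba and Yamazaki \cite[Theorem 4.1]{NY} allowed jumps of both signs. They proved that the barrier $b^*=\inf\{b:\rho_+(b)+C\ge0\}$ is optimal when $X$ has an exponential moment and is not a driftless compound Poisson process. Theirs is the only proof in this generality that we know of. It differentiates $v_b$ by perturbing sample paths and, when $X$ has unbounded variation, shows that $v_{b^*}$ is $C^2$ for smooth $f$. It then derives the Hamilton--Jacobi--Bellman equation, applies a verification lemma as in \cite{PYB}, and removes the smoothness of $f$ by an approximation from \cite{NYsing}. The continuous-intervention problem is likewise solved by verification in \cite{NYsing} and, with state-dependent costs, by Mordecki, Muler and Oli\'u \cite{MMO}.

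Convex control problems can also be approached through first-order conditions. Bank and Riedel \cite{BR} and Riedel and Su \cite{RS} compare the objective with its tangent at a candidate control given by a running supremum. They exploit the fact that a running supremum forgets its past whenever it increases. This idea is the basis of our proof. It is developed further, through a representation theorem or optimal stopping, in \cite{BE,BB,FS,Sexton}. The closest of these to our setting is Sexton \cite{Sexton}, who treats the monotone follower problem for L\'evy processes under continuous intervention. The general theorems of \cite{BB,Sexton} assume a strictly convex $C^1$ cost, which excludes $f(y)=|y|$.

The purpose of this paper is to show that, under Poissonian intervention, this idea gives the whole theorem of \cite{NY} in a few lines and without any of that theory. We prove that
\begin{equation}\label{eq_intro}
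v_\pi(x)-v_b(x)\ \ge\ \big(\rho_\pm(b)+C\big)\big(r_\pi(x)-r_b(x)\big)
\end{equation}
for every barrier $b$, every admissible $\pi$ and both signs. At $b=b^*$ one of the two right-hand sides is nonnegative, and the theorem follows. Two choices keep the argument short. First, we compare paths before taking expectations, so that each term splits into independent factors and no truncation of $\pi$ is needed. Second, we select the one-sided derivative according to $\pi$, so that corners of $f$ and atoms of $X$ need no treatment. As a result, compound Poisson processes are covered, and a moment of the order of growth of $f$ replaces the exponential moment.

Section \ref{sec_problem} sets up the problem and states the two textbook facts on L\'evy processes that we use. Section \ref{sec_barrier} describes periodic barrier strategies. Section \ref{sec_opt} proves \eqref{eq_intro} and the theorem, and Section \ref{sec_conclusion} closes with some comments. Two routine lemmas are proved in the appendix.

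\section{Problem}\label{sec_problem}

The model is that of \cite{NY}. Let $X$ be a real L\'evy process with L\'evy measure $\Pi$, started at $x$ under $\p_x$, and put $\p=\p_0$. Let $N$ be an independent Poisson process of rate $\eta>0$, with arrival times $T(1)<T(2)<\cdots$, and put $T(0)=0$. Let $\mathbb F=\{\cF_t:t\ge0\}$ be the filtration generated by $(X,N)$.

A \emph{strategy} $\pi$ is given by a nonnegative, $\mathbb F$-adapted, c\`agl\`ad process $\nu^\pi$. With $\xi^\pi_k:=\nu^\pi_{T(k)}$, the cumulative control and the controlled process are
\begin{equation}\label{eq_strategy}
R^\pi_t:=\int_{[0,t]}\nu^\pi_s\,\diff N_s=\sum_{k=1}^{N_t}\xi^\pi_k,
\qquad U^\pi_t:=X_t+R^\pi_t .
\end{equation}
Each $\xi^\pi_k$ is nonnegative, and it is $\cF_{T(k)}$-measurable because $\nu^\pi$ is progressively measurable. Given $q>0$, $C\in\R$ and $f:\R\to\R$, set
\[
r_\pi(x):=\E_x\Big[\sum_{k\ge1}e^{-qT(k)}\xi^\pi_k\Big],
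\qquad
v_\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}f(U^\pi_t)\,\diff t\Big]+C\,r_\pi(x).
\]
For the initial value $x$, the class $\A$ of \emph{admissible} strategies consists of those with
\begin{equation}\label{eq_adm}
\E_x\Big[\int_0^\infty e^{-qt}|f(U^\pi_t)|\,\diff t\Big]+r_\pi(x)<\infty .
\end{equation}
The value function is $v(x):=\inf_{\pi\in\A}v_\pi(x)$. The next two assumptions are in force throughout.

\begin{assumption}[on $f$ and $C$]\label{ass_f}\leavevmode
\begin{enumerate}
\item $f$ is convex.
\item $|f(y)|\le K(1+|y|^p)$ on $\R$, for some $K>0$ and $p\ge1$.
\item $f'_+(-\infty)<-Cq<f'_+(\infty)$, where the two limits may be infinite.
\end{enumerate}
\end{assumption}

\begin{assumption}[on $X$]\label{ass_X}
With the same $p$, we have $\int_{|z|\ge1}|z|^p\,\Pi(\diff z)<\infty$.
\end{assumption}

\begin{remark}\label{rem_strength}
Assumption \ref{ass_f} is the one made in \cite{NY}. Assumption \ref{ass_X} is weaker than its counterpart there, which asks that $\int_{|z|\ge1}e^{\theta|z|}\Pi(\diff z)<\infty$ for some $\theta>0$ and that $X$ not be a driftless compound Poisson process.
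\end{remark}

We use the following two standard facts.
\begin{itemize}
\item[(F1)] \emph{Strong Markov property} \cite[Proposition I.6]{Bertoin}, for the L\'evy process $(X,N)$. If $T$ is a finite stopping time, then under $\p_x$ the process $(X_{T+s}-X_T,\,N_{T+s}-N_T)_{s\ge0}$ is independent of $\cF_T$ and has the law of $(X,N)$ under $\p$.
\item[(F2)] \emph{Moments} \cite[Theorems 25.3 and 25.18]{Sato}. Assumption \ref{ass_X} holds if and only if $\E[\sup_{s\le1}|X_s|^p]<\infty$.
\end{itemize}

\section{Periodic barrier strategies}\label{sec_barrier}

Fix $b\in\R$. As in \cite[Remark 3.1]{NY}, the periodic barrier strategy $\pi^b$ can be written with a running minimum:
\begin{equation}\label{eq_barrier}
R^b_t:=b-\min\{b,X_{T(1)},\dots,X_{T(N_t)}\},\qquad U^b_t:=X_t+R^b_t .
\end{equation}
Indeed, $R^b$ starts at zero, moves only at the Poisson times, and jumps at $T(k)$ by
\[
\xi^b_k=\big(b-X_{T(k)}-R^b_{T(k-1)}\big)^+,
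\]
which is the shortfall of the state below $b$. Since $X$ has no fixed jump times and is independent of $N$, it is almost surely continuous at every $T(k)$. So $R^b$ almost surely has the form \eqref{eq_strategy} with $\nu^b_t=(b-U^b_{t-})^+$, where $U^b_{0-}:=X_0$. We abbreviate $v_{\pi^b}$ and $r_{\pi^b}$ to $v_b$ and $r_b$. The following estimate is proved in Appendix \ref{app_int}.

\begin{lemma}\label{lem_int}
For $x,b\in\R$ and $h\in\{f,f'_-,f'_+\}$, both $\E_x[\int_0^\infty e^{-qt}|h(U^b_t)|\,\diff t]$ and $r_b(x)$ are finite. In particular, $\pi^b$ is admissible.
\end{lemma}

We shall compare $U^b$ with the process restarted from the barrier at time $T(k)$. To describe the latter, put
\[
Y^{(k)}_s:=X_{T(k)+s}-\min_{k\le j\le N_{T(k)+s}}X_{T(j)},\qquad s\ge0,\quad k\ge0,
\]
and $Y:=Y^{(0)}$. These processes do not depend on $b$.

\begin{lemma}\label{lem_restart}
Let $x,b\in\R$.
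\begin{enumerate}
\item[(i)] For $k\ge1$ and $t\ge T(k)$, we have $U^b_t\ge b+Y^{(k)}_{t-T(k)}$, with equality if $\xi^b_k>0$.
\item[(ii)] If $X_0=b$, then $U^b=b+Y$.
\item[(iii)] For $k\ge0$, under $\p_x$ the process $Y^{(k)}$ is independent of $\cF_{T(k)}$ and has the law of $Y$ under $\p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Deleting the entries $b,X_{T(1)},\dots,X_{T(k-1)}$ can only raise the minimum in \eqref{eq_barrier}. If $\xi^b_k>0$, then $X_{T(k)}$ is smaller than all of them, so the minimum is unchanged.

(ii) In this case the entry $b$ in that minimum equals $X_{T(0)}$.

(iii) Each $Y^{(k)}$ is the same measurable functional of $(X_{T(k)+s}-X_{T(k)},\,N_{T(k)+s}-k)_{s\ge0}$, so (F1) applies.
\end{proof}

\section{The optimal barrier}\label{sec_opt}

For $b\in\R$, define
\begin{equation}\label{eq_rho}
\rho_\pm(b):=\E_b\Big[\int_0^\infty e^{-qt}f'_\pm(U^b_t)\,\diff t\Big]
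=\E\Big[\int_0^\infty e^{-qt}f'_\pm(b+Y_t)\,\diff t\Big].
\end{equation}
The two expressions agree by Lemma \ref{lem_restart}(ii) and (iii), and they converge absolutely by Lemma \ref{lem_int}. The function $\rho_+$ is the $\rho$ of \cite{NY}, and the barrier selected there is
\[
b^*:=\inf\{b\in\R:\rho_+(b)+C\ge0\}.
\]
The next lemma follows from monotone convergence; see Appendix \ref{app_root}.

\begin{lemma}\label{lem_root}
The barrier $b^*$ is finite, and $\rho_-(b^*)+C\le0\le\rho_+(b^*)+C$.
\end{lemma}

By Remark \ref{rem_strength}, the following statement contains \cite[Theorem 4.1]{NY}.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{ass_f} and \ref{ass_X}, the strategy $\pi^{b^*}$ is admissible and optimal for every initial value. That is, $v(x)=v_{b^*}(x)$ for all $x\in\R$.
\end{theorem}

We deduce it from a comparison that holds for any barrier.

\begin{proposition}\label{prop_comp}
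For $x,b\in\R$, $\pi\in\A$ and either choice of sign,
\[
v_\pi(x)-v_b(x)\ \ge\ \big(\rho_\pm(b)+C\big)\big(r_\pi(x)-r_b(x)\big).
\]
\end{proposition}

\begin{proof}
Let $g:=f'_\pm$ and $\delta_k:=\xi^\pi_k-\xi^b_k$, so that $U^\pi_t-U^b_t=\sum_{k=1}^{N_t}\delta_k$. For all $t\ge0$,
\begin{equation}\label{eq_path}
f(U^\pi_t)-f(U^b_t)\ \ge\ \sum_{k=1}^{N_t}\delta_k\,g(U^b_t)\ \ge\ \sum_{k=1}^{N_t}\delta_k\,g\big(b+Y^{(k)}_{t-T(k)}\big).
\end{equation}
The first inequality is the convexity of $f$. The second holds term by term, by Lemma \ref{lem_restart}(i). If $\delta_k\ge0$, use that $g$ is nondecreasing. If $\delta_k<0$, then $\xi^b_k>\xi^\pi_k\ge0$, so the two arguments of $g$ are equal.

Now integrate \eqref{eq_path} against $e^{-qt}\,\diff t\,\diff\p_x$, substituting $t=T(k)+s$ in the $k$-th term. Since $e^{-qT(k)}\delta_k$ is $\cF_{T(k)}$-measurable, Lemma \ref{lem_restart}(iii) and \eqref{eq_rho} give
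\begin{align*}
\E_x\Big[\int_0^\infty e^{-qt}\big(f(U^\pi_t)-f(U^b_t)\big)\diff t\Big]
&\ge\sum_{k\ge1}\E_x\Big[e^{-qT(k)}\delta_k\int_0^\infty e^{-qs}g\big(b+Y^{(k)}_s\big)\diff s\Big]\\
&=\big(r_\pi(x)-r_b(x)\big)\,\rho_\pm(b).
\end{align*}
Fubini's theorem applies because, by the same factorization, the sum with $|\delta_k|$ and $|g|$ in place of $\delta_k$ and $g$ is at most
\[
\big(r_\pi(x)+r_b(x)\big)\,\E_b\Big[\int_0^\infty e^{-qs}|g(U^b_s)|\,\diff s\Big],
\]
which is finite by \eqref{eq_adm} and Lemma \ref{lem_int}. Adding $C(r_\pi(x)-r_b(x))$ to both sides gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The strategy $\pi^{b^*}$ is admissible by Lemma \ref{lem_int}. Given $x\in\R$ and $\pi\in\A$, apply Proposition \ref{prop_comp} at $b=b^*$, with the sign $+$ if $r_\pi(x)\ge r_{b^*}(x)$ and the sign $-$ otherwise. In both cases the right-hand side is nonnegative by Lemma \ref{lem_root}. Hence $v_\pi(x)\ge v_{b^*}(x)$.
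\end{proof}

\section{Concluding remarks}\label{sec_conclusion}

We obtained the optimality theorem of \cite{NY} by integrating the single inequality \eqref{eq_path}. The same proof shows that every barrier $b$ with $\rho_-(b)\le-C\le\rho_+(b)$ is optimal. Proposition \ref{prop_comp} also says something about the other barriers: each $\pi^b$ has the least running cost among the admissible strategies with $r_\pi(x)=r_b(x)$. The limit $\eta\to\infty$ is the subject of a separate result, \cite[Theorem 5.1]{NY}, which we have not revisited.

Two extensions are proposed in \cite{NY}, namely control in both directions and a fixed cost per intervention. Our argument does not cover either as it stands, because \eqref{eq_path} uses $\xi^\pi_k\ge0$ and the last step of Proposition \ref{prop_comp} uses the linearity of the controlling cost.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem_int}}\label{app_int}
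Let $S_t:=\sup_{s\le t}|X_s-X_0|$. Splitting time into unit intervals bounds $S_t$ by a sum of $\lceil t\rceil$ copies of $S_1$. By Minkowski's inequality, $\E_x[S_t^p]\le(1+t)^p\,\E[S_1^p]$, and so (F2) gives
\begin{equation}\label{eq_S}
\E_x\Big[\int_0^\infty e^{-qt}(1+S_t^p)\,\diff t\Big]<\infty .
\end{equation}
By \eqref{eq_barrier}, under $\p_x$ we have $0\le R^b_t\le|b-x|+S_t$ and $|U^b_t|\le|x|+|b-x|+2S_t$. By convexity,
\[
f(y)-f(y-1)\le f'_-(y)\le f'_+(y)\le f(y+1)-f(y),
\]
so $f'_\pm$ satisfy the bound in Assumption \ref{ass_f}(2) with a larger constant. Thus $|h(U^b_t)|$ and $R^b_t$ are at most a constant multiple of $1+S_t^p$. Both claims now follow from \eqref{eq_S}, since $r_b(x)=q\,\E_x[\int_0^\infty e^{-qt}R^b_t\,\diff t]$ by Tonelli's theorem. \qed

\subsection{Proof of Lemma \ref{lem_root}}\label{app_root}
The function $f'_+$ is nondecreasing and right-continuous, with left limits $f'_-$. Apply monotone convergence to the last expression in \eqref{eq_rho}. It shows that $\rho_+$ is nondecreasing and right-continuous, with left limits $\rho_-$, and that $\rho_+(b)\to f'_+(\pm\infty)/q$ as $b\to\pm\infty$. Hence $b^*$ is finite by Assumption \ref{ass_f}(3). Since $\rho_++C$ is negative on $(-\infty,b^*)$ and nonnegative on $(b^*,\infty)$, its one-sided limits at $b^*$ give the two inequalities. \qed

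\end{document}
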